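\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.3cm]{geometry}
\allowdisplaybreaks
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\Var}{{\mathbb V}{\rm ar}}
\newcommand{\FI}{{\mathcal I}}
\newcommand{\ii}{{\rm i}}
\newcommand{\one}{{\bs 1}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Optimal Estimation of Graph Dynamics]{Optimal Estimation of Graph Dynamics from Population Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $M$ random walkers on an unobserved Erd\H{o}s--R\'enyi graph with $n$ vertices that is redrawn at every step. Braunsteins, Mandjes and Montalescot constructed two asymptotically normal estimators of the edge probability $p$ from the numbers of walkers at the vertices. We show that both have asymptotic variance of order $n$ for every $M$, and we determine how much better one can do. Up to logarithmic factors, the optimal variance is $n$ for $M\le n$, is $n^3/M^2$ for $n\le M\le n^2$, and stays at $1/n$ for $n^2\le M\le n^{3-\varepsilon}$. Explicit moment estimators attain these orders, and are minimax optimal up to logarithmic factors for every sample size. Once $M\ge 4\pi^2p^2n^3/\log n$, the optimal variance drops to order $1/n^2$, which is the order one would have if the graphs themselves were observed.
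\end{abstract}

\maketitle

\section{Introduction}

A network that changes over time is often visible only through a process that runs on it. One then wants to know whether the parameters of the network can be recovered, and how much precision is lost by not seeing it.

The first question was answered for a basic model by Braunsteins, Mandjes and Montalescot \cite{BMM}. In their model $M$ individuals walk on an Erd\H{o}s--R\'enyi graph with $n$ vertices and edge probability $p$. The graph is redrawn at every step, and only the number of individuals at each vertex is recorded. Their main results \cite[Theorems 2 and 3]{BMM} state that two estimators of $p$, both based on the correlation between consecutive observations, are asymptotically normal as the number of observations $T$ grows. The limiting variances are assessed there by simulation, for fixed $n$ and $M$, and no lower bound is given.

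This paper deals with the second question. For $p$ bounded away from $0$ and $1$, we obtain the following orders for the limiting variance of $\sqrt T$ times the estimation error.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|c}
population size & estimators of \cite{BMM} & optimal estimator\\ \hline
$1\le M\le n$ & $n$ & $n$\\
$n\le M\le n^2$ & $n$ & $n^3/M^2$\\
$n^2\le M\le n^{3-\varepsilon}$ & $n$ & $1/n$\\
$M\ge 4\pi^2p^2n^3/\log n$ & $n$ & $1/n^2$
\end{tabular}
\end{center}
All orders are attained up to constant factors. In the first three rows the matching lower bound for the optimal estimator loses a power of $\log n$; in the last row it loses only a constant. The gain over \cite{BMM} thus grows to a factor $n^3$. In the two middle rows it is achieved by a simple statistic, the dispersion of the counts over the vertices. For the first three rows we also find the minimax risk for every $T\ge2$. In particular, two observations suffice for consistency as $n\to\infty$ when $M\gg n^{3/2}$, and this threshold is optimal up to logarithmic factors.

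The last two rows show a discontinuity. Between $n^2$ and almost $n^3$ individuals, enlarging the population brings essentially nothing. Near $n^3$ the information increases by a factor $n$, because the counts begin to reflect the fact that degrees are integers.

Other work on partially observed dynamic graphs uses statistics of the graph itself, such as subgraph counts \cite{MW}, edge counts \cite{BW} or degrees \cite{GMPW}. We know of no result beyond \cite{BMM} for the present observation scheme. Inference from aggregate counts is classical when the individuals move independently; see \cite{BS,KLV} for estimators and \cite{LM} for the information lost by aggregation. Here the individuals are dependent through the common graph, and this dependence is the source of the gain. The dispersion statistic counts pairs of individuals at the same vertex; on static graphs such counts have been used to estimate population density and network size \cite{MSL}.

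Our proofs borrow several ideas. The upper bounds on the Fisher information combine exchangeable pairs in the spirit of Stein \cite{Ste}, switchings of the type used for graphs with given degrees \cite{McW}, and the orthogonal decomposition of subgraph counts of Janson and Nowicki \cite{JN}. The statistic behind the last row is a version of Kendall's quantogram \cite{Ken}. The inequalities of Hoeffding, Bernstein and Efron--Stein, and the Margulis--Russo formula, can be found in \cite{BLM}.

Section \ref{S2} describes the model. In Section \ref{S3} we construct the moment estimators, and in Section \ref{S4} we prove asymptotic normality and evaluate the variances. Section \ref{S5}, the main part of the paper, proves optimality for $M\le n^{3-\varepsilon}$. Section \ref{S6} treats larger populations, and Section \ref{S7} compares the estimators and lists what remains open.

\section{Model and objective}\label{S2}

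The model is that of \cite{BMM}. Write $q:=1-p$.
\begin{itemize}
\item[$\circ$] {\em Graph dynamics.} Each step uses a new, independent Erd\H{o}s--R\'enyi graph on $\{1,\dots,n\}$ with edge probability $p$. Its adjacency matrix is $A$, with the convention $A_{ii}=1$. We put $N_i:=\{j:A_{ij}=1\}$ and $D_i:=|N_i|$, and let $P_i\in{\mathbb R}^n$ be the uniform probability vector on $N_i$.
\item[$\circ$] {\em Walker dynamics.} Given the graph, the $M$ individuals move independently. An individual at vertex $i$ draws its next position from $P_i$.
\end{itemize}
We observe the vectors of counts ${\bs M}_1,\dots,{\bs M}_T$. They form a Markov chain, which is stationary unless stated otherwise. Its transition probabilities $Q_p(x,y)$ are polynomials in $p$, positive on $(0,1)$.

When discussing a single step, we write $x$ for the current counts and $Y$ for the next ones. Individual $w$ moves to $Z_w$, and $N_w,D_w,P_w$ refer to its starting vertex. With $e_j$ the $j$-th unit vector,
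\[Y=\sum_we_{Z_w},\qquad \mu:=\E[Y\,|\,A]=\sum_ix_iP_i.\]

Our objective is to find the order of the Fisher information
\[\FI(p):=\E\,\FI(p\,|\,{\bs M}_t),\qquad \FI(p\,|\,x):=\sum_y\frac{(\partial_pQ_p(x,y))^2}{Q_p(x,y)},\]
together with estimators that attain it. Let $S:=\sum_{i<j}(A_{ij}-p)/(pq)$ be the score of the graph. For every function $f$ we have $\partial_p\E f(Y)=\E[Sf(Y)]$. Hence $\FI(p\,|\,x)=\E[\E[S\,|\,Y]^2]$, and
\begin{equation}\label{CS}
|\E[Sf(Y)]|^2\le\FI(p\,|\,x)\,\E|f(Y)|^2,\qquad \FI(p\,|\,x)\le\E S^2=\binom n2\frac1{pq}.
\end{equation}
The last quantity is the information in a fully observed graph. We abbreviate
\[\rho:=\frac Mn,\qquad\sigma^2:=\rho+\frac{\rho^2}n,\qquad
J:=\begin{cases}1/n,&M\le n,\\ M^2/n^3,&n\le M\le n^2,\\ n,&M\ge n^2.\end{cases}\]

Throughout, $p_0\in(0,\frac12)$ and $\varepsilon\in(0,1)$ are fixed, $p\in\Theta:=[p_0,1-p_0]$, and $n\ge n_0$. The threshold $n_0$ and the positive constants $c,C$ depend only on $p_0$ and $\varepsilon$, and never on $M$ or $T$. We write $a\lesssim b$ if $|a|\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. We write $a\prec b$, or $a=O_\prec(b)$, if $|a|\le(\log n)^Cb$. The norm $\|\cdot\|$ of a vector or tensor is the Euclidean one.

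An event holds {\em with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-r})$ for every $r$, uniformly in $p$ and $M$. Whenever we bound an expectation, the integrand is at most a fixed power of $n$ times the claimed bound, so such complements can be discarded. In particular, by Hoeffding's inequality we may assume that
\begin{equation}\label{deg}
\max_i|D_i-np|\le\sqrt n\log n.
\end{equation}

\section{Method-of-moments based estimators}\label{S3}

We first show that the population is spread evenly, then compute its second moments, and then define the estimators.

\subsection{Auxiliary results}
Call $x$ {\em typical} if $\max_i|x_i-\rho|\le(1+\sigma)\log^2n$. For typical $x$ we have $\max_ix_i\lesssim\rho+n$, and
\begin{equation}\label{typ}
x_*:=\max_ix_i\lesssim(1+\rho)\log^2n,\qquad\|x\|^2\le Mx_*\lesssim n^2\sigma^2.
\end{equation}

\begin{lemma}\label{L1}
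For each $t$, the vector ${\bs M}_t$ is typical w.o.p. This also holds if the individuals start at independent uniform vertices.
\end{lemma}

\begin{proof}
Let $A,A'$ be the last two graphs. W.o.p.\ both satisfy \eqref{deg}, and $\sum_lA_{il}A'_{lj}=np^2+O(\sqrt n\log n)$ for all $i,j$. Condition on these graphs and on the positions two steps ago. The individuals are then independent, and one that was at $i$ is now at $j$ with probability
\[\sum_l\frac{A_{il}A'_{lj}}{D_iD'_l}=\frac1n\Big(1+O\Big(\frac{\log n}{\sqrt n}\Big)\Big).\]
Bernstein's inequality gives the claim. After zero steps or one step from a uniform start, the probability of being at $j$ is $1/n$ or $\sum_iA_{ij}/(nD_i)$, and the same argument applies.
\end{proof}

For $M\ge n^2$ we need finer estimates. Put $\lambda:=\rho/(np)$, and define relative deviations by
\[x_i=\rho(1+\nu_i),\qquad D_i=np(1+\delta_i),\qquad y_i:=x_i/D_i=\lambda(1+\eta_i).\]

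\begin{lemma}\label{L2}
Let $M\ge n^2$ and let $x$ be typical. W.o.p.\ we have $\nu_i,\delta_i,\eta_i\prec n^{-1/2}$ for all $i$, and, for all vertices $j,l$ and all $\varphi:\{0,1\}^2\to\{0,1\}$,
\begin{align}
\sum_i\varphi(A_{ij},A_{il})\,\eta_i&\prec1,\label{qr1}\\
n_j:=\sum_{a\ne b}(1-A_{ja})(1-A_{jb})A_{ab}&=p(n-D_j)^2+O_\prec(n).\label{qr2}
\end{align}
\end{lemma}

\begin{proof}
The first claim follows from typicality and \eqref{deg}. It gives $\eta_i=\nu_i-\delta_i+O_\prec(1/n)$, and it lets us ignore $i\in\{j,l\}$ in \eqref{qr1}. The remaining variables $\varphi_i:=\varphi(A_{ij},A_{il})$ are i.i.d. Since $\sum_i\nu_i=0$ and $\|\nu\|\prec1$, Hoeffding's inequality gives $\sum_i\varphi_i\nu_i\prec1$. Given rows $j$ and $l$ of $A$, the sum $\sum_i\varphi_i\delta_i$ has mean $O(1)$ and is affine in the other edges, with coefficients $O(1/n)$. It is therefore $O_\prec(1)$ as well. Finally, given row $j$, the variable $n_j/2$ is binomial with parameters $\binom{n-D_j}2$ and $p$.
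\end{proof}

\subsection{Second moment}
Define the {\em dispersion} $V(x):=\|x-\rho\one\|^2$, and set
\[V_t:=V({\bs M}_t),\qquad W_t:=\langle{\bs M}_t-\rho\one,{\bs M}_{t+1}-\rho\one\rangle.\]
An individual stays where it is with probability $F:=\E[1/D_i]=(1-q^n)/(np)$. By symmetry, as in \cite[Lemma 1]{BMM},
\begin{equation}\label{mean}
\E[Y-\rho\one]=\iota\,(x-\rho\one),\qquad\iota=\iota(p):=\frac{nF-1}{n-1}.
\end{equation}

Two individuals at the same vertex are still together after one step with probability $\E[1/D_i]=F$. Let $H$ be the probability that two individuals at different vertices $i,j$ meet in one step. Given $A_{ij}$, their moves are independent. If $A_{ij}=1$, each goes to $i$, and likewise to $j$, with probability $g:=(1-F)/((n-1)p)$. If $A_{ij}=0$, each stays with probability $F_0:=(1-q^{n-1})/((n-1)p)$. In both cases the other $n-2$ vertices are equally likely, so that
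\begin{equation}\label{H}
H=p\Big(2g^2+\frac{(1-2g)^2}{n-2}\Big)+q\,\frac{(1-F_0)^2}{n-2}.
\end{equation}
Counting ordered pairs gives $\E\|Y\|^2=M+(\|x\|^2-M)F+(M^2-\|x\|^2)H$. Thus
\begin{equation}\label{AR}
\E V(Y)=\alpha V(x)+\beta,\qquad\alpha:=F-H,
\end{equation}
where $\beta$ does not depend on $x$. In stationarity two given individuals are together with probability $H/(1-\alpha)$. Consequently
\begin{equation}\label{s}
s(p):=\E V_t=\frac\beta{1-\alpha}=M\Big(1-\frac1n\Big)+M(M-1)\Big(\frac H{1-\alpha}-\frac1n\Big),
\end{equation}
and $\E W_t=\iota(p)s(p)$ by \eqref{mean}.

Both $g$ and $F_0$ equal $1/(np)+O(n^{-2})$, so $(n-2)H=1-2/n+O(n^{-2})$. Hence $H=1/n+O(n^{-3})$, $\alpha=q/(np)+O(n^{-3})$, and
\[s(p)=M\Big(1-\frac1n\Big)+\frac{M(M-1)}{n^2}\Big(\frac qp+O\Big(\frac1n\Big)\Big).\]
These expansions may be differentiated in $p$, since up to exponentially small terms $F$ and $H$ are polynomials of bounded degree in $p$ and $1/p$. We record the resulting orders.

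\begin{proposition}\label{P1}
On $\Theta$ we have $\alpha\asymp\iota\asymp-\iota'\asymp1/n$ and $s\asymp n\sigma^2$. The function $\iota s$ is decreasing with $|(\iota s)'|\asymp\sigma^2$. If $M\ge2$, then $s$ is decreasing with $|s'|\asymp\rho^2$.
\end{proposition}

\subsection{Estimators}
For $M\ge2$ we define the {\em dispersion estimator} by
\[\tilde p_T:=s^{-1}\Big(\frac1T\sum_{t=1}^TV_t\Big).\]
The covariance estimator and the least-squares estimator of \cite{BMM} are
\[\hat p_T:=(\iota s)^{-1}\Big(\frac1{T-1}\sum_{t=1}^{T-1}W_t\Big),\qquad\bar p_T:=\iota^{-1}\Big(\sum_{t=1}^{T-1}W_t\Big/\sum_{t=1}^{T-1}V_t\Big).\]
All inverses are taken on $\Theta$, and an argument outside the range is moved to the nearest point of the range. We set $0/0:=0$.

\begin{remark}
Our $\hat p_T$ is the version with known mean in \cite[Remark 5]{BMM}. Centering by the empirical means changes it by $O_\P(1/T)$, which does not affect its limit law. Also, the probability $\pi_4(p)$ in \cite[Section 3.2]{BMM} treats the degrees of two vertices as independent, although they share a potential edge. Formula \eqref{H} accounts for that edge, so that $\iota s/n$ is the exact covariance. \hfill$\Diamond$
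\end{remark}

\section{Asymptotic normality}\label{S4}

By \eqref{mean} and \eqref{AR}, the innovations
\[\xi_t:=W_t-\iota V_t,\qquad\zeta_t:=V_{t+1}-\alpha V_t-\beta\]
are stationary ergodic martingale differences. Their sizes govern all three estimators.

\subsection{Variances of the innovations}

\begin{lemma}\label{L3}
For all $M\ge1$ we have $\E\xi_t^2\asymp n\sigma^4$ and $\E\zeta_t^2\lesssim n\sigma^4$.
\end{lemma}

\begin{proof}
Condition on a typical ${\bs M}_t=x$ and put $v:=x-\rho\one$. Adding or deleting the edge $ij$ changes $\mu$ by
\[\Delta_{ij}=\pm\frac{x_i(e_j-P_i)}{D_i\pm1}\pm\frac{x_j(e_i-P_j)}{D_j\pm1}.\]
By \eqref{deg} and \eqref{typ}, for every $z\in{\mathbb R}^n$,
\begin{equation}\label{flip}
\sum_{i<j}\langle z,\Delta_{ij}\rangle^2\lesssim\frac{\|x\|^2\|z\|^2}{n^2}\lesssim\sigma^2\|z\|^2,\qquad\sum_{i<j}\|\Delta_{ij}\|^4\lesssim\frac{\|x\|^4}{n^3}\lesssim n\sigma^4.
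\end{equation}

The conditional variance of $\xi_t$ is
\[\Var\langle v,Y\rangle=\sum_ix_i\,\E\Big[\frac1{2D_i^2}\sum_{a,b}A_{ia}A_{ib}(v_a-v_b)^2\Big]+\Var\langle v,\mu\rangle.\]
The first term is of order $\rho\|v\|^2$, because $\sum_{a,b}(v_a-v_b)^2=2n\|v\|^2$. The second is $O(\sigma^2\|v\|^2)$ by the Efron--Stein inequality and \eqref{flip}. If $\rho\le n$, the total is therefore of order $\sigma^2\|v\|^2$.

If $\rho\ge n$, then $x_i=\rho(1+o(1))$. Given $A_{ij}=0$, the vector $P_i/(D_i+1)$ has a mean whose entries are $O(n^{-2})$ and constant off $\{i,j\}$. Since $\sum_av_a=0$, this yields
\[\E[\langle v,\Delta_{ij}\rangle\,|\,A_{ij}=0]=\rho g\,\big(v_i+v_j+o(|v_i|+|v_j|)\big).\]
By Bessel's inequality, $\Var\langle v,\mu\rangle$ is at least $pq$ times the sum of the squares of these numbers. As $\sum_{i<j}(v_i+v_j)^2=(n-2)\|v\|^2$, it is at least $c\rho^2\|v\|^2/n$. So in both cases $\Var\langle v,Y\rangle\asymp\sigma^2V(x)$, and averaging over $x$ gives $\E\xi_t^2\asymp\sigma^2s\asymp n\sigma^4$.

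For $\zeta_t$ we first condition on $A$. As a function of $Z_w$, the dispersion $V(Y)$ is a constant plus twice the $Z_w$-th entry of $\sum_{w'\ne w}e_{Z_{w'}}-\rho\one$. The Efron--Stein inequality gives
\[\Var(V(Y)\,|\,A)\lesssim\rho\,\E[V(Y)+1\,|\,A],\]
whose stationary mean is $O(\rho n\sigma^2)=O(n\sigma^4)$. Next, $\E[V(Y)\,|\,A]=V(\mu)+M-\sum_ix_i/D_i$. Flipping $ij$ changes this by
\[2\langle\mu-\rho\one,\Delta_{ij}\rangle+\|\Delta_{ij}\|^2+O\big((x_i+x_j)/n^2\big).\]
By \eqref{flip} its variance is $O(\sigma^2\E V(\mu)+n\sigma^4)$. The stationary mean of $V(\mu)$ is at most $s$, which finishes the proof.
\end{proof}

\subsection{Asymptotic normality of the moment estimators}
We have $V_t-s=\sum_{r\ge0}\alpha^r\zeta_{t-1-r}$ and $W_t-\iota s=\xi_t+\iota(V_t-s)$. By Lemma \ref{L3}, the averages of $V_t$ and of $W_t$ over $T$ steps thus have variance $O(n\sigma^4/T)$. Dividing by the squared slopes in Proposition \ref{P1} bounds the mean squared errors of $\tilde p_T$ and $\hat p_T$.

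Moreover, $(1-\alpha)\sum_{t\le T}(V_t-s)=\sum_{t\le T}\zeta_t+V_1-V_{T+1}$. The martingale central limit theorem and the delta method then give normal limits for $\tilde p_T$, $\hat p_T$ and $\bar p_T$, with variances
\[\tilde v=\frac{\E\zeta_t^2}{((1-\alpha)s')^2},\qquad\hat v=\frac{\E(\xi_t+\iota\zeta_t/(1-\alpha))^2}{((\iota s)')^2},\qquad\bar v=\frac{\E\xi_t^2}{(\iota's)^2}.\]
Proposition \ref{P1}, Lemma \ref{L3} and the relation $n\sigma^4/\rho^4\asymp n^3/M^2+1/n$ now yield the following.

\begin{theorem}\label{T1}
For $p$ in the interior of $\Theta$, as $T\to\infty$, the errors of $\tilde p_T$, $\hat p_T$ and $\bar p_T$, multiplied by $\sqrt T$, converge to centered normal laws with variances
\[\tilde v\lesssim\frac{n^3}{M^2}+\frac1n,\qquad\hat v\asymp n,\qquad\bar v\asymp n.\]
In addition, for all $T\ge2$ and $p\in\Theta$,
\[\E(\tilde p_T-p)^2\lesssim\frac1T\Big(\frac{n^3}{M^2}+\frac1n\Big),\qquad\E(\hat p_T-p)^2\lesssim\frac nT.\]
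\end{theorem}

\subsection{Asymptotic normality of a likelihood-based estimator}
We recall the classical reason why $1/\FI(p)$ is the optimal variance; see \cite{Bil}. Differentiating \eqref{mean} and \eqref{AR} gives $\E[S\xi_t]=\iota's$ and $\E[S\zeta_t]=\alpha's+\beta'=(1-\alpha)s'$. Hence, by \eqref{CS} and the Cauchy--Schwarz inequality,
\begin{equation}\label{low}
\FI(p)\ge\max\{1/\bar v,1/\tilde v\}\ge cJ,
\end{equation}
where $1/\tilde v$ is omitted if $M=1$. With $\ell_t(p):=\log Q_p({\bs M}_t,{\bs M}_{t+1})$, define
\[p^\star_T:=\bar p_T+\sum_{t<T}\ell_t'(\bar p_T)\Big/\sum_{t<T}\ell_t'(\bar p_T)^2.\]
For fixed $n$ and $M$, the derivatives of $\ell_t$ are bounded on $\Theta$. The $\ell'_t(p)$ are martingale differences, and $\E\ell_t'(p)^2=-\E\ell_t''(p)=\FI(p)$. Since $\bar p_T-p=O_\P(T^{-1/2})$, Taylor's formula gives
\[\sqrt T(p_T^\star-p)=\frac1{\FI(p)\sqrt T}\sum_{t<T}\ell'_t(p)+o_\P(1).\]
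The same expansion shows that the model is locally asymptotically normal with information $\FI(p)$, so that H\'ajek's convolution theorem \cite{Haj} applies.

\begin{proposition}\label{P2}
For $p$ in the interior of $\Theta$, $\sqrt T(p^\star_T-p)$ converges to a centered normal law with variance $1/\FI(p)$. The limit law of any regular estimator has at least this variance.
\end{proposition}

\section{Optimality of the moment estimators}\label{S5}

In this section we reverse \eqref{low}, up to logarithmic factors, for $M\le n^{3-\varepsilon}$. Fix $p$ and a typical $x$, and abbreviate $\FI_x:=\FI(p\,|\,x)$. Define
\[f(Y):=\E[S\,|\,Y],\qquad u(A):=\E[f(Y)\,|\,A],\qquad\|f\|_A:=\E[f(Y)^2\,|\,A]^{1/2}+1/n.\]
Then $|f|\lesssim n^2$, $\E[Su]=\FI_x$ and $\E\|f\|_A\le\FI_x^{1/2}+1/n$. To prove $\FI_x\prec J$ it therefore suffices to show that
\begin{equation}\label{goal}
\E[Su]\prec\sqrt J\,\big(\FI_x^{1/2}+1/n\big).
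\end{equation}
We first derive a Taylor expansion for $u$. We then apply it to edge deletions when $M\le n^2$, and to switchings when $M\ge n^2$.

\subsection{Auxiliary results}
The first lemma says that the position of one extra individual is hard to detect from the counts. For a set $R$ of individuals, write $Y_R:=\sum_{w\in R}e_{Z_w}$. Let $\Pi$ be the orthogonal projection of ${\mathbb R}^n$ onto the vectors with sum zero.

\begin{lemma}\label{L4}
Fix a graph satisfying \eqref{deg}. Suppose that, for all vertices $a,b$, at least $cM$ individuals $w\in R$ have $a,b\in N_w$. Let $U$ be an independent uniform vertex.
\begin{itemize}
\item[(i)] For every function $\varphi$,
\[\big\|\Pi\big(\E\varphi(Y_R+e_a)\big)_{a\le n}\big\|^2\lesssim\rho^{-1}\,\E\varphi(Y_R+e_U)^2.\]
\item[(ii)] For $\varphi\ge0$ and $w'\notin R$, with a constant $c'>0$,
\[\E\varphi(Y_R+e_U)\le2\,\E\varphi(Y_R+e_{Z_{w'}})+e^{-c'M}\sup\varphi.\]
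\end{itemize}
\end{lemma}

\begin{proof}
Let $v$ have sum zero, and put $\gamma:=\E[nv_U\,|\,Y_R+e_U]$. Then
\begin{equation}\label{dens}
\sum_av_a\,\E\varphi(Y_R+e_a)=\E[\gamma\,\varphi(Y_R+e_U)].
\end{equation}
The symmetric weights $L_{ab}:=\sum_{w\in R}\one\{a,b\in N_w\}/D_w$ are at least $c\rho$. So there is a vector $\psi$ with sum zero such that $\sum_bL_{ab}(\psi_a-\psi_b)=v_a$ for all $a$. Taking the inner product with $\psi$ gives $cM\|\psi\|\le\|v\|$. Evaluating the equation at a maximum and at a minimum of $\psi$ gives $cM\|\psi\|_\infty\le\|v\|_\infty$. The equation can be rewritten as
\[v_U=\sum_{w\in R}\one\{U\in N_w\}(\psi_U-\psi_{Z_w})+X,\qquad X:=\sum_{w\in R}\one\{U\in N_w\}(\psi_{Z_w}-\E\psi_{Z_w}).\]
On $\{U\in N_w\}$ the pair $(U,Z_w)$ is uniform on $N_w^2$, and exchanging its entries preserves $Y_R+e_U$. Each term of the first sum thus has conditional mean zero, and $\gamma=n\,\E[X\,|\,Y_R+e_U]$.

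Given $U$, the terms of $X$ are independent and centered. Hence $\E\gamma^2\lesssim nM\|\psi\|^2\lesssim\|v\|^2/\rho$, and (i) follows from \eqref{dens}.

For (ii), take $v=P_{w'}-\one/n$. Then $1+\gamma$ is the density of $Y_R+e_{Z_{w'}}$ with respect to $Y_R+e_U$, and $\|\psi\|_\infty\lesssim1/(nM)$. Jensen's inequality and Hoeffding's lemma give $\E e^{z\gamma}\le e^{Cz^2/M}$ for all real $z$. Therefore $\P(\gamma<-\frac12)\le e^{-c'M}$, which implies (ii).
\end{proof}

Let $K:=\lceil14/\varepsilon\rceil$, and assume in the rest of this subsection that $M\ge\log^6n$. Split the individuals into $K$ fixed batches of nearly equal size. Call a graph {\em good} if
\begin{itemize}
\item[$\circ$] it satisfies \eqref{deg} and, when $M\ge n^2$, the conclusions of Lemma \ref{L2};
\item[$\circ$] for all $a,b$, each batch has at least $p^2M/(4K)$ members $w$ with $a,b\in N_w$.
\end{itemize}
The variables $A_{ia}A_{ib}$, $i\notin\{a,b\}$, are independent. By Hoeffding's inequality, the second property fails with probability at most $Kn^2e^{-cM/x_*}$. Since $M/x_*\ge c\log^4n$ by \eqref{typ}, the graph is good w.o.p. On a good graph Lemma \ref{L4} applies to every batch, even after $O(x_*)$ of its members are removed.

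For a set $\Lambda$ of $k$ individuals, define the symmetric tensor
\[\Phi_\Lambda:=\Pi^{\otimes k}\Big(\E\big[f(Y_{\Lambda^c}+e_{a_1}+\dots+e_{a_k})\,\big|\,A\big]\Big)_{a_1,\dots,a_k\le n}.\]
Let $A'$ be a second graph, and let $d_w:=P'_w-P_w$ be the change in the law of $Z_w$. Each $d_w$ has sum zero, and $u$ is multilinear in the laws of the $Z_w$. Therefore
\begin{equation}\label{exact}
u(A')-u(A)=\sum_{\Lambda\ne\emptyset}\Big\langle\Phi_\Lambda,\bigotimes_{w\in\Lambda}d_w\Big\rangle.
\end{equation}
For each $k\le K$ fix one set of $k$ individuals, and call its tensor $\Phi_k$.

\begin{lemma}\label{L5}
Let $A$ be good and $|\Lambda|=k$.
\begin{itemize}
\item[(i)] If $k\le K$, then $\|\Phi_\Lambda\|\lesssim\rho^{-k/2}\|f\|_A$.
\item[(ii)] If $k<K$, then $\|\Phi_\Lambda-\Phi_k\|\lesssim M^{-1/2}\rho^{-k/2}\|f\|_A$.
\item[(iii)] If $A'$ differs from $A$ in at most $3K$ edges, then the terms of \eqref{exact} with $|\Lambda|\ge K$ sum to $O(n^{-4})$.
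\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $R_r$ be the $r$-th batch with $\Lambda$ removed, and let $U_1,\dots,U_k$ be independent uniform vertices. Lemma \ref{L4}(i) describes a linear operator of norm $O(\rho^{-1/2})$, from the $L^2$-space of the law of $Y_{R_r}+e_{U_r}$ to ${\mathbb R}^n$. The tensor product of these operators over $r\le k$ has norm $O(\rho^{-k/2})$. Apply it to $f$ of the total count, conditionally on the unused batches, and use Jensen's inequality. This gives
\begin{equation}\label{tens}
\|\Phi_\Lambda\|^2\lesssim\rho^{-k}\,\E\big[f(Y_{\Lambda^c}+e_{U_1}+\dots+e_{U_k})^2\,\big|\,A\big].
\end{equation}
Using Lemma \ref{L4}(ii) $k$ times, we replace the $U_r$ by the positions of the members of $\Lambda$. The additive error is $O(n^4e^{-c'M})=O(n^{-2})$.

(ii) Let $\Lambda'$ arise from $\Lambda$ by replacing $w$ by $w'$. Then $\Phi_\Lambda-\Phi_{\Lambda'}$ is the contraction of $\Phi_{\Lambda\cup\Lambda'}$ with $P_{w'}-P_w$, a vector of norm $O(n^{-1/2})$. Use (i), and repeat at most $k$ times.

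(iii) Only $O(x_*)$ individuals have $d_w\ne0$, and $\|d_w\|\lesssim1/n$. Give $Z_w$ the law $P_w+zd_w$, with $z\in[0,1]$. The bound \eqref{tens} remains valid for these laws, because we can remove the affected individuals from the batches. So the $K$-th derivative of $\E f(Y)$ in $z$ is $O(n^2\tau^K)$, where
\[\tau:=\frac{x_*}{n\sqrt\rho}\prec\frac1{\sqrt{nM}}+\sqrt{\frac M{n^3}}\le2n^{-\varepsilon/2}.\]
Taylor's theorem and the choice of $K$ give the claim.
\end{proof}

\subsection{At most $n^2$ individuals}
In this range $\sqrt J\asymp(1+\rho)/\sqrt n$. The Margulis--Russo formula states that
\[p\,\E[Su]=-\E\sum_{i<j:\,A_{ij}=1}\big(u(A-ij)-u(A)\big).\]
Deleting $ij$ gives $d_w=(P_i-e_j)/(D_i-1)$ for the individuals at $i$, and symmetrically for those at $j$. By \eqref{exact}, the sum over the edges equals $\sum_\Lambda\langle\Phi_\Lambda,B_\Lambda\rangle$, where $B_\Lambda$ is the sum of $\bigotimes_{w\in\Lambda}d_w$ over all deletions. Thus \eqref{goal} follows if, w.o.p.,
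\begin{equation}\label{del}
\sum_{\Lambda\neq\emptyset}\langle\Phi_\Lambda,B_\Lambda\rangle\prec\frac{1+\rho}{\sqrt n}\,\|f\|_A.
\end{equation}

Put $\bar e_j:=e_j+\one/n$. Entrywise, $|P_i-e_j|/(D_i-1)\le(C/n)\,\bar e_j$. The Gram matrix of the tensors $\bar e_j^{\otimes r}$ has entries $(\one\{j=l\}+3/n)^r$, so its row sums are at most $4^r$. Hence
\begin{equation}\label{gram}
\Big\|\sum_jz_j\,\bar e_j^{\otimes r}\Big\|\le2^r\|z\|,\qquad z\in{\mathbb R}^n,\ r\ge1.
\end{equation}

Suppose first that $M\ge\log^6n$ and that $A$ is good. By Lemma \ref{L5}(iii), the sets with $|\Lambda|\ge K$ contribute $O(n^{-2})$ in total. For $k=|\Lambda|<K$, the tensor $B_\Lambda$ vanishes outside the following three scenarios. We omit the common factor $\|f\|_A$ from the bounds, and use that $\tau\le1$.

\begin{itemize}
\item[$\circ$] {\it Scenario 1: $k=1$.} For an individual at $i$, summing over its edges gives $B_\Lambda=(e_i-P_i)/(D_i-1)$, of norm $O(1/n)$. By Lemma \ref{L5}(ii), replacing every $\Phi_\Lambda$ by $\Phi_1$ costs $O(M^{-1/2}\rho^{-1/2}M/n)=O(n^{-1/2})$. Moreover,
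\[\Big\|\sum_{|\Lambda|=1}B_\Lambda\Big\|\lesssim\frac{\|x\|}n+\frac M{n^{3/2}}\lesssim\frac{\sqrt{Mx_*}}n.\]
So the remaining term is $O(\sqrt{x_*/n})$.

\item[$\circ$] {\it Scenario 2: $k\ge2$, and all members of $\Lambda$ are at one vertex.} By \eqref{gram}, $\|B_\Lambda\|\le C^kn^{1/2-k}$. There are at most $Mx_*^{k-1}$ such sets. By Lemma \ref{L5}(i) they contribute
\[O\big(\rho^{-k/2}Mx_*^{k-1}n^{1/2-k}\big)=O\big(\tau^{k-2}x_*/\sqrt n\big).\]

\item[$\circ$] {\it Scenario 3: the members of $\Lambda$ occupy exactly two vertices.} Only one deletion matters, so $\|B_\Lambda\|\le(C/n)^k$. There are $O(M^2x_*^{k-2})$ such sets, and replacing $\Phi_\Lambda$ by $\Phi_k$ costs $O(\tau^{k-2}\sqrt{\rho/n})$. As $\Phi_k$ is symmetric, we may order the factors of each $B_\Lambda$ by starting vertex. The sum of these tensors is then bounded entrywise by
\[(C/n)^k\,x_*^{k-2}\sum_{r=1}^{k-1}\Big(\sum_jx_j\bar e_j^{\otimes r}\Big)\otimes\Big(\sum_ix_i\bar e_i^{\otimes(k-r)}\Big).\]
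By \eqref{gram}, its pairing with $\Phi_k$ is $O(\rho^{-k/2}n^{-k}x_*^{k-2}\|x\|^2)=O(\tau^{k-2}x_*/n)$.
\end{itemize}
Since $x_*\prec1+\rho$, this proves \eqref{del}.

Now let $M<\log^6n$. The above bounds on $\|B_\Lambda\|$ use only \eqref{deg} and hold for all $k$. The tensor $B_\Lambda$ is fixed by $\Pi^{\otimes k}$ and supported on $\prod_{w\in\Lambda}N_w$, where every point has probability at least $n^{-k}$. By Cauchy--Schwarz, $|\langle\Phi_\Lambda,B_\Lambda\rangle|\le n^{k/2}\|B_\Lambda\|\,\|f\|_A$. Thus \eqref{del} holds again, because
\[CMn^{-1/2}+\sum_{k\ge2}(CM)^kn^{(1-k)/2}\prec n^{-1/2}.\]

\begin{proposition}\label{P3}
If $M\le n^2$ and $x$ is typical, then $\FI(p\,|\,x)\prec(1+\rho)^2/n$.
\end{proposition}

\subsection{Between $n^2$ and $n^{3-\varepsilon}$ individuals}
In this range $\lambda\asymp\rho/n$ and $\lambda/\sqrt\rho\le1$. We use local changes of the graph that add edges but leave all degrees except one unchanged. A suitable linear combination of these changes adds one edge, yet has almost no effect on the law of $Y$. The argument has five steps.

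\smallskip\noindent
{\it Step 1: only the change of the mean matters.} Let $A$ be good, let $A'$ differ from it in at most $3K$ edges, and put $\Delta:=\mu(A')-\mu(A)=\sum_wd_w$. We claim that
\begin{equation}\label{taylor}
u(A')-u(A)=\sum_{k=1}^{K-1}\frac{\langle\Phi_k,\Delta^{\otimes k}\rangle}{k!}+O\big(n^{-3/2}\|f\|_A\big).
\end{equation}
We have $\sum_w\|d_w\|\lesssim\lambda$ and $\sum_w\|d_w\|^2\lesssim\rho/n^2$. Truncate \eqref{exact} by Lemma \ref{L5}(iii). Replacing $\Phi_\Lambda$ by $\Phi_k$ costs at most $\|f\|_A$ times $CM^{-1/2}(\lambda/\sqrt\rho)^k\lesssim n^{-3/2}$. The terms of $\Delta^{\otimes k}$ in which an individual is repeated cost at most $\|f\|_A$ times $C\rho^{-k/2}\lambda^{k-2}\rho/n^2\lesssim n^{-2}$. This proves \eqref{taylor}.

\smallskip\noindent
{\it Step 2: switchings.} Let ${\bs t}=(j,b_0,a_1,b_1,\dots,a_K,b_K)$ be a uniform tuple of distinct vertices, independent of $A$. Say that switch $r$ is {\em off} if $a_rb_r$ is an edge while $ja_r$ and $jb_r$ are not. Say that it is {\em on} if $ja_r$ and $jb_r$ are edges while $a_rb_r$ is not. For $0\le m\le K$, let $E_m$ be the event that the first $m$ switches are on and the others are off. Define
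\[h_m:=\Big(1+\kappa\,\frac{A_{jb_0}-p}p\Big)\frac{\one_{E_m}}{\P(E_m)},\qquad\kappa:=1+\frac{2Kp}q.\]
The value of $\kappa$ is chosen to produce a cancellation in Step 5.

Expand $h_m$ in the orthonormal basis of products of the variables $(A_e-p)/\sqrt{pq}$, and average over ${\bs t}$. A product over two or more edges involves at least three vertices. The second moment of its average is the probability that two independent tuples produce the same edge set, which is $O(n^{-3})$. The constant term is $1$. Since $E_m$ prescribes $3K$ pairs, of which $K+m$ are edges, we have $\sum_e\E[h_m(A_e-p)]=\kappa q+K+m-3Kp$. Hence
\[\E[h_m\,|\,A]=1+(\kappa q+K+m-3Kp)\,S\Big/\binom n2+O_{L^2}(n^{-3/2}).\]

Choose constants $c_0,\dots,c_K$ with
\begin{equation}\label{vdm}
\sum_{m=0}^Kc_m\,m^k=\one\{k=1\},\qquad0\le k\le K;
\end{equation}
this is a Vandermonde system. On $E_0$, let $A^{(m)}$ be the graph obtained by turning on the first $m$ switches. The edges are independent, so $\E[h_mu(A)]=\E[h_0u(A^{(m)})]$. Using $\E u^2\le\FI_x$, we find
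\[\E[Su]\Big/\binom n2=\E\Big[h_0\sum_mc_m\big(u(A^{(m)})-u(A)\big)\Big]+O\big(n^{-3/2}\FI_x^{1/2}\big).\]
Put $\Delta_m:=\mu(A^{(m)})-\mu(A)$. By \eqref{taylor} and Lemma \ref{L5}(i), the estimate \eqref{goal} with $J=n$ follows if, for every good $A$,
\begin{equation}\label{key}
\Big\|\E\Big[h_0\sum_mc_m\Delta_m^{\otimes k}\,\Big|\,A\Big]\Big\|\prec\lambda^kn^{-3/2},\qquad1\le k<K.
\end{equation}

\smallskip\noindent
{\it Step 3: the law of the switches.} Fix a good $A$. Let $\P_j$ and $\E_j$ refer to a uniform choice of $(a_1,b_1,\dots,a_K,b_K)$ among the tuples whose switches at $j$ are all off. By \eqref{qr2}, the number of possibilities for a single switch is
\[n_j=n^2pq^2(1-p\delta_j/q)^2\big(1+O_\prec(1/n)\big).\]
Any vertex occurs in at most $2n$ of them. So each can be extended to a full tuple in $n_j^{K-1}(1+O(1/n))$ ways, and for $a\ne b$,
\begin{equation}\label{marg}
\P_j(a_1=a,b_1=b)=\frac{(1-A_{ja})(1-A_{jb})A_{ab}}{n^2pq^2}\big(1+O_\prec(n^{-1/2})\big).
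\end{equation}
The pairs $(a_r,b_r)$ are exchangeable under $\P_j$. Their union $\Omega$ contains a given vertex with probability $O(1/n)$, and two given vertices with probability $O(n^{-2})$.

On $E_0$, the average of $A_{jb_0}$ over $b_0$ is $(D_j-1)/(n-1-2K)=p(1+\delta_j)+O(1/n)$. For any function $\varphi$ of the tuple that does not involve $b_0$, we therefore have $\E[h_0\varphi\,|\,A]=n^{-1}\sum_j\omega_j\E_j\varphi$, where
\begin{equation}\label{omega}
\omega_j=(1-p\delta_j/q)^{2K}(1+\kappa\delta_j)+O_\prec(1/n)=1+\delta_j+O_\prec(1/n).
\end{equation}

\smallskip\noindent
{\it Step 4: cancellation of the higher orders.} Turning on switch $r$ replaces the neighbor $b_r$ of $a_r$ by $j$, does the same for $b_r$, and gives $j$ two new neighbors. With $y_{j,m}:=x_j/(D_j+2m)=y_j+O(\lambda/n)$, this means that
\begin{equation}\label{Delta}
\Delta_m=\sum_{r\le m}\Big((y_{a_r}+y_{b_r})e_j+(y_{j,m}-y_{b_r})e_{a_r}+(y_{j,m}-y_{a_r})e_{b_r}-2y_{j,m}P_j\Big).
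\end{equation}
Put $\bar\Delta_j:=\E_j\Delta_1$ and $\Gamma:=\Delta_m-m\bar\Delta_j$. Since $y_i=\lambda+O_\prec(\lambda n^{-1/2})$ for all $i$, we read off from \eqref{Delta} that $\|\bar\Delta_j-2\lambda e_j\|\prec\lambda n^{-1/2}$, and that the coordinates of $\Gamma$ satisfy
\[\Gamma_j\prec\lambda n^{-1/2},\qquad\Gamma_l\prec\lambda\big(n^{-1/2}\one\{l\in\Omega\}+n^{-3/2}\big)\quad(l\ne j).\]
In particular $\|\Gamma\|\prec\lambda n^{-1/2}$. By exchangeability,
\[\E_j\Gamma=m\,(y_{j,m}-y_{j,1})\,\E_j[e_{a_1}+e_{b_1}-2P_j],\qquad\text{so that}\quad\|\E_j\Gamma\|\lesssim\lambda n^{-3/2}.\]
In the matrix $\E_j[\Gamma\otimes\Gamma]$, the entry $(j,j)$ is $O_\prec(\lambda^2/n)$. The other entries in row $j$, in column $j$ and on the diagonal are $O_\prec(\lambda^2n^{-2})$, and all remaining ones are $O_\prec(\lambda^2n^{-3})$. Without its entry $(j,j)$, this matrix thus has norm $O_\prec(\lambda^2n^{-3/2})$.

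Now expand $\E_j(m\bar\Delta_j+\Gamma)^{\otimes k}$. The terms with one factor $\Gamma$, and those with at least three, have norm $O_\prec(\lambda^kn^{-3/2})$. In the terms with two factors we may, with the same error, replace $\bar\Delta_j$ by $2\lambda e_j$ and keep only the entry $(j,j)$. Hence, in norm,
\[\E_j\Delta_m^{\otimes k}=m^k\bar\Delta_j^{\otimes k}+\beta_{j,m,k}\,e_j^{\otimes k}+O_\prec(\lambda^kn^{-3/2}),\qquad\beta_{j,m,k}\prec\lambda^k/n.\]
The tensors $e_j^{\otimes k}$ are orthonormal, so $\|n^{-1}\sum_j\omega_j\beta_{j,m,k}e_j^{\otimes k}\|\prec\lambda^kn^{-3/2}$. By \eqref{vdm}, the terms $m^k\bar\Delta_j^{\otimes k}$ cancel unless $k=1$. This proves \eqref{key} for $k\ge2$. For $k=1$ it remains to show that every coordinate of $\sum_j\omega_j\bar\Delta_j$ is $O_\prec(\lambda/n)$.

\smallskip\noindent
{\it Step 5: cancellation of the first order.} By \eqref{Delta} and the symmetry between $a_1$ and $b_1$, half of the $l$-th coordinate equals
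\begin{equation}\label{three}
\omega_l\,\E_ly_{a_1}+\sum_j\omega_j\,\E_j\big[\one\{a_1=l\}(y_{j,1}-y_{b_1})\big]-\sum_j\frac{\omega_j\,y_{j,1}A_{jl}}{D_j}.
\end{equation}
By \eqref{marg} and \eqref{qr1},
\[\E_l\eta_{a_1}=\frac1{n^2pq^2}\sum_b(1-A_{lb})\sum_{a\ne b}(1-A_{la})A_{ab}\,\eta_a+O_\prec(1/n)\prec1/n.\]
With \eqref{omega}, the first term in \eqref{three} is therefore $\lambda(1+\delta_l)+O_\prec(\lambda/n)$. The second term equals
\[\frac\lambda{n^2pq^2}\sum_j\sum_{b\ne l}(1-A_{jl})(1-A_{jb})A_{lb}\,(\eta_j-\eta_b)+O_\prec(\lambda/n).\]
This is $O_\prec(\lambda/n)$: apply \eqref{qr1} to the sum over $j$ for the part with $\eta_j$, and to the sum over $b$ for the part with $\eta_b$. Finally, \eqref{omega} gives $\omega_j/D_j=(1+O_\prec(1/n))/(np)$. So the last sum in \eqref{three} is
\[\frac\lambda{np}\sum_jA_{jl}(1+\eta_j)+O_\prec(\lambda/n)=\lambda(1+\delta_l)+O_\prec(\lambda/n),\]
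and it cancels the first term. This completes the proof of \eqref{key}.

\begin{proposition}\label{P4}
If $n^2\le M\le n^{3-\varepsilon}$ and $x$ is typical, then $\FI(p\,|\,x)\prec n$.
\end{proposition}

\subsection{Optimal variance and minimax risk}
Atypical $x$ are negligible by Lemma \ref{L1} and \eqref{CS}. Propositions \ref{P3} and \ref{P4}, together with \eqref{low}, thus determine the order of the information.

\begin{theorem}\label{T2}
For $1\le M\le n^{3-\varepsilon}$ and $p\in\Theta$,
\[cJ\le\FI(p)\le J\,(\log n)^C.\]
Hence, up to a power of $\log n$, the smallest asymptotic variance of a regular estimator is attained by $\hat p_T$ and $\bar p_T$ if $M\le n$, and by $\tilde p_T$ if $n\le M\le n^{3-\varepsilon}$.
\end{theorem}

The conclusion extends to all estimators and all sample sizes.

\begin{theorem}\label{T3}
For $1\le M\le n^{3-\varepsilon}$ and $T\ge2$,
\[c\,\min\Big\{1,\frac1{TJ(\log n)^C}\Big\}\le\inf_{\check p}\,\sup_{p\in\Theta}\E(\check p-p)^2\le C\min\Big\{1,\frac1{TJ}\Big\},\]
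where the infimum is over all functions $\check p$ of ${\bs M}_1,\dots,{\bs M}_T$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{T1}. For the lower bound we may assume $\check p\in[0,1]$. Start a second system at time $1-B$ from independent uniform positions, and run it on the same graphs. Two copies of an individual at $i$ and $j$ can be made to meet in one step with probability at least $\E|N_i\cap N_j|/n\ge p^2$, and then kept together. The two systems thus produce the same observations except with probability $M(1-p_0^2)^B$. This is at most $(nT)^{-3}$ for some $B\lesssim\log(nT)$.

The initial law of the second system does not depend on $p$. By Lemma \ref{L1} and Propositions \ref{P3} and \ref{P4}, the Fisher information of its entire trajectory of counts is $O_\prec((T+B)J)=O_\prec(TJ)$. The van Trees inequality \cite{GL} states that, for a smooth prior density vanishing at the endpoints of $\Theta$, the Bayes risk is at least the reciprocal of the sum of the average Fisher information and the information of the prior. Take a fixed prior with finite information. This gives the lower bound for the second system. Since $J\le n$, the coupling error $(nT)^{-3}$ is negligible.
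\end{proof}

\section{Very large populations}\label{S6}

About $\lambda$ individuals arrive at vertex $j$ from each element of $N_j$, so $Y_j$ is roughly the multiple $\lambda D_j$ of $\lambda$. The walkers add noise of order $\sqrt\rho$, which hides this lattice for $M\le n^{3-\varepsilon}$. For larger $M$ a trace of it survives, and its position is very sensitive to the number of edges.

\begin{theorem}\label{T4}
If $M\ge4\pi^2p^2n^3/\log n$, then $\FI(p)\asymp n^2$. In particular, $p^\star_T$ has asymptotic variance of order $n^{-2}$.
\end{theorem}

\begin{proof}
The upper bound is in \eqref{CS}. For the lower bound, note that $\E\|\nu\|^2=s/\rho^2\lesssim1$ in stationarity. It therefore suffices to prove $\FI(p\,|\,x)\ge cn^2$ for typical $x$ with $\|\nu\|\le C$. Put
\[\theta:=\frac{2\pi}\lambda,\qquad a:=e^{-\theta^2\rho/2},\qquad\varphi(Y):=\frac1n\sum_je^{\ii\theta Y_j}.\]
By assumption $\theta^2\rho=4\pi^2p^2n^3/M\le\log n$. Hence $a^2\ge1/n$ and $\theta\prec1/n$.

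Under \eqref{deg} we have $\mu_j=\rho(1+O_\prec(n^{-1/2}))$. Expanding the logarithm gives
\begin{align*}
\E[e^{\ii\theta Y_j}\,|\,A]&=\prod_w\big(1+P_w(j)(e^{\ii\theta}-1)\big)\\
&=\exp\Big(\ii\theta\mu_j-\tfrac12\theta^2\mu_j+O(\rho\theta^3+\rho\theta^2/n)\Big)=a\,e^{\ii\theta\mu_j}(1+o(1)).
\end{align*}
In the same way $|\E[e^{\ii\theta(Y_j-Y_l)}\,|\,A]|=a^2(1+o(1))$ for $j\ne l$. Since $\E|S|\lesssim n$, we obtain
\begin{equation}\label{four}
\E|\varphi(Y)|^2\le\frac1n+2a^2\le3a^2,\qquad\E[S\varphi(Y)]=\frac an\sum_j\E[Se^{\ii\theta\mu_j}]+o(an).
\end{equation}

Next, $\theta\mu_j=2\pi D_j+2\pi\sum_lA_{jl}\eta_l$. The first term drops out of the exponential because $D_j$ is an integer. In the second we use
\[\eta_l=\nu_l-\delta_l+\delta_l^2-\nu_l\delta_l+O_\prec(n^{-3/2}).\]
Condition on row $j$ of $A$, with $D_j=np+O_\prec(\sqrt n)$. The sum $\sum_lA_{jl}(\delta_l^2-\nu_l\delta_l)$ has mean $q+o(1)$. Flipping an edge changes it by $O_\prec(n^{-3/2})$ w.o.p., so its variance is $o(1)$ by the Efron--Stein inequality. Furthermore, $\sum_lA_{jl}\delta_l=2q+o(1)+X$, where
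\[X:=\frac1{np}\sum_{l<l',\ l,l'\ne j}(A_{jl}+A_{jl'})(A_{ll'}-p).\]
This variable has variance $1-p^2+o(1)$, and its covariance with $S/n$ is $1+o(1)$. Row $j$ contributes $o(1)$ to $S/n$. Both $X$ and the rest of $S/n$ are sums of independent terms of size $O(1/n)$, so the pair is asymptotically normal, uniformly in $j$, $x$ and $p$. For a centered normal pair $(G_1,G_2)$ one has
\[\E[G_1e^{-2\pi\ii G_2}]=-2\pi\ii\,\E[G_1G_2]\,e^{-2\pi^2\E G_2^2}.\]
As $S/n$ is bounded in $L^2$, removing the conditioning yields
\[\frac1n\E[Se^{\ii\theta\mu_j}]=-2\pi\ii\,e^{-2\pi\ii q}\,e^{-2\pi^2(1-p^2)}\,\E\exp\Big(2\pi\ii\sum_lA_{jl}\nu_l\Big)+o(1).\]
Because $\sum_l\nu_l=0$, $\max_l|\nu_l|=o(1)$ and $\|\nu\|\le C$, the last expectation equals
\[e^{2\pi\ii\nu_j}\prod_{l\ne j}\big(q+pe^{2\pi\ii\nu_l}\big)=e^{-2\pi^2pq\|\nu\|^2}+o(1).\]
The leading term is the same for all $j$ and is bounded away from zero. By \eqref{four}, $|\E[S\varphi(Y)]|\ge can$. Now \eqref{CS} gives $\FI(p\,|\,x)\ge cn^2$.
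\end{proof}

\section{Comparison of the estimators}\label{S7}

Let $M=n^{b+o(1)}$ with $b\ne3$. Theorems \ref{T2} and \ref{T4} give
\[\lim_{n\to\infty}\frac{\log\FI(p)}{\log n}=\begin{cases}-1,&0\le b\le1,\\2b-3,&1\le b\le2,\\1,&2\le b<3,\\2,&b>3.\end{cases}\]
The estimators of \cite{BMM} have the optimal exponent exactly when $b\le1$. The dispersion estimator, which is just as easy to compute, has it for $1\le b<3$, and $p^\star_T$ has it for every $b$.

For fixed $T\ge2$ and $n\to\infty$, Theorem \ref{T1} shows that $\tilde p_T$ is consistent as soon as $M/n^{3/2}\to\infty$. By Theorem \ref{T3}, no estimator is uniformly consistent on $\Theta$ if $M\le n^{3/2}/(\log n)^C$.

\begin{remark}
Theorem \ref{T4} concerns orders of magnitude. The constant in its proof contains the factor $e^{-4\pi^2(1-p^2)}$, and $p^\star_T$ requires the exact transition probabilities. For $M\ge n$, the estimator $\tilde p_T$ is therefore the practical choice. \hfill$\Diamond$
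\end{remark}

\begin{remark}
We have not determined whether the logarithmic factors in Theorems \ref{T2} and \ref{T3} can be removed. When $M=n^{3-o(1)}$ lies below the threshold of Theorem \ref{T4}, we have shown only that $n\lesssim\FI(p)\lesssim n^2$. The sparse case $p\to0$ is not covered. \hfill$\Diamond$
\end{remark}

\begin{thebibliography}{99}

\bibitem{BW} {\sc S. Baldassarri} and {\sc J. Wang} (2025). Parameter estimation in interacting particle systems on dynamic random networks. {\em arXiv:2507.06633}.

\bibitem{BS} {\sc G. Bernstein} and {\sc D. Sheldon} (2016). Consistently estimating Markov chains with noisy aggregate data. {\em Proceedings of Machine Learning Research}, {\bf 51}, pp.\ 1142--1150.

\bibitem{Bil} {\sc P. Billingsley} (1961). {\em Statistical Inference for Markov Processes}. University of Chicago Press.

\bibitem{BLM} {\sc S. Boucheron, G. Lugosi,} and {\sc P. Massart} (2013). {\em Concentration Inequalities}. Oxford University Press.

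\bibitem{BMM} {\sc P. Braunsteins, M. Mandjes,} and {\sc F. Montalescot} (2026). Estimating graph dynamics from population observations. {\em arXiv:2603.04671}.

\bibitem{GMPW} {\sc D. Garlaschelli, M. Mandjes, F. Pijpers,} and {\sc J. Wang} (2026). Analysis of a maximum-entropy based estimator for dynamic random graph models. {\em arXiv:2606.32013}.

\bibitem{GL} {\sc R. Gill} and {\sc B. Levit} (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\em Bernoulli}, {\bf 1}, pp.\ 59--79.

\bibitem{Haj} {\sc J. H\'ajek} (1970). A characterization of limiting distributions of regular estimates. {\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, {\bf 14}, pp.\ 323--330.

\bibitem{JN} {\sc S. Janson} and {\sc K. Nowicki} (1991). The asymptotic distributions of generalized U-statistics with applications to random graphs. {\em Probability Theory and Related Fields}, {\bf 90}, pp.\ 341--375.

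\bibitem{KLV} {\sc J. Kalbfleisch, J. Lawless,} and {\sc W. Vollmer} (1983). Estimation in Markov models from aggregate data. {\em Biometrics}, {\bf 39}, pp.\ 907--919.

\bibitem{Ken} {\sc D. G. Kendall} (1974). Hunting quanta. {\em Philosophical Transactions of the Royal Society A}, {\bf 276}, pp.\ 231--266.

\bibitem{LM} {\sc J. Lawless} and {\sc D. McLeish} (1984). The information in aggregate data from Markov chains. {\em Biometrika}, {\bf 71}, pp.\ 419--430.

\bibitem{MW} {\sc M. Mandjes} and {\sc J. Wang} (2024). Estimation of on- and off-time distributions in a dynamic Erd\H{o}s--R\'enyi random graph. {\em arXiv:2401.14531}.

\bibitem{McW} {\sc B. McKay} and {\sc N. Wormald} (1990). Uniform generation of random regular graphs of moderate degree. {\em Journal of Algorithms}, {\bf 11}, pp.\ 52--67.

\bibitem{MSL} {\sc C. Musco, H.-H. Su,} and {\sc N. Lynch} (2016). Ant-inspired density estimation via random walks. {\em arXiv:1603.02981}.

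\bibitem{Ste} {\sc C. Stein} (1986). {\em Approximate Computation of Expectations}. Institute of Mathematical Statistics.

\end{thebibliography}
\end{document}
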